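# The Cost of Learning Cycles in Branch-Free Project Scheduling

Claude

*Autonomous unpublished manuscript*

Hill and Vossen (2024) study projects in which an activity becomes shorter if it starts after a designated teacher activity has finished. One pass of a Bellman recursion gives the optimal makespan when the precedence and learning arcs form no cycle. With cycles, their method needs up to one pass per activity. We ask whether a better recursion can avoid this extra factor.

For every $\varepsilon>0$, we construct networks with $n$ activities, at most $3n$ arcs and at most one teacher per activity on which it essentially cannot. Consider any fixed sequence of minima, maxima, sums and multiplications by positive constants that approximates the makespan within some finite factor for all durations. We prove that it has at least $n^{2-\varepsilon}$ operations, whereas $O(n^2)$ operations give the exact value. If arbitrary nondecreasing binary operations are allowed, exact computation still takes $n^{3/2-\varepsilon}$ operations, even for integer durations of at most $2n+1$.

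Both results follow from a lower bound for monotone circuits that detect directed cycles in a sparse graph. They use no complexity assumption. They do not apply to algorithms that branch on the durations.

*Key words:* project scheduling; autonomous learning; dynamic programming; monotone circuits; lower bounds

## 1. Introduction

The critical path method is a fixed recursion. Once the network is known, the same maxima and sums give the makespan for every vector of durations. The recursion can therefore be written down once and reused in a spreadsheet, a simulation or a larger model.

Hill and Vossen (2024) add learning opportunities to this setting. If the combined network of precedence and learning arcs is acyclic, their algorithm TopoSortOpt again evaluates a fixed recursion of linear size. They identify cycles as the main difficulty, and their general algorithm OptIter handles them by rescheduling the project up to once per activity.

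One may hope that this extra factor is an artifact. Perhaps dummy activities can replace a cyclic network by a slightly larger acyclic one. Perhaps a recursion on other states, such as pairs of activities or partial path lengths, is much shorter. We rule out both possibilities. Our contributions are the following.

- We give explicit sparse single-teacher networks on which every *pure* program, meaning a fixed sequence of minima, maxima, sums and positive scalings, needs $n^{2-\varepsilon}$ operations. This holds for any finite approximation factor, provided that the program works for all durations. The exponent 2 is optimal.
- We prove a bound of $n^{3/2-\varepsilon}$ for fixed sequences of arbitrary nondecreasing binary operations, such as rounding or threshold tests. For exact computation, durations in $\{1,2,2n+1\}$ suffice.
- We derive both bounds from an average-case theorem on detecting directed cycles with monotone circuits. Both exponents in that theorem are optimal.

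Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the construction, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Literature

The learning model is due to Hill et al. (2021), and Hill and Vossen (2024) solve its resource-unconstrained version in polynomial time. Their optimality equations can be read as AND/OR precedence constraints (Möhring et al. 2004). They also fit the generalization of Dijkstra's algorithm by Knuth (1977), which runs in near-linear time by choosing its order of evaluation from the data. Our results show that the same operations cannot achieve this speed in a fixed order.

Pure dynamic programs are commonly modeled as tropical circuits. Passing from these to monotone Boolean circuits is standard (Jukna 2015, Jukna and Seiwert 2020). The closest lower bounds concern the Bellman–Ford algorithm. Jukna and Schnitger (2016) treat $(\min,+)$ computations of shortest walks with a prescribed number of arcs. Eppstein (2023) shows that Bellman–Ford is nearly optimal among fixed sequences of arc relaxations, and uses routing networks to obtain sparse examples. We also use a routing network, but we place no restriction on the meaning of intermediate values.

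Our question is also related to circuits with feedback. Rivest (1977) and Riedel and Bruck (2012) show that feedback can save a constant factor in size. Nakayama and Maruoka (1995) and Cavalar and Oliveira (2025) relate such circuits to general lower bound methods. Single-teacher projects lead to a very special feedback computation, namely testing whether a graph can be sorted topologically. We know of no earlier bound for this test that exceeds the number of arcs by a polynomial factor. One obstacle is that the usual negative examples in monotone lower bounds, such as colorings and cuts, contain many cycles.

Our proof follows the gate-by-gate outline of the approximation method of Razborov (1985), and it borrows four further ideas:

- Janson's inequality is used to find a member of a well-spread family, as in Rossman (2014).
- Overly likely coordinates are fixed, as in Göös et al. (2016).
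- Real-valued gates are handled through thresholds, as in Pudlák (1997) and Haken and Cook (1999).
- Our acyclic examples have arcs at every length scale, like the graphs of Erdős et al. (1975).

We add a potential that measures how much of a long time horizon the circuit has used up.

## 3. Branch-Free Scheduling with Learning Opportunities

We follow the notation of Hill and Vossen (2024) for the single-teacher problem **PSP-SL**. A project has activities $\mathcal V$, acyclic precedences $\mathcal A$, and a source $s$ and sink $t$ of duration zero. Every other activity $j$ has a duration $d_j>0$.

A learning opportunity $(i,j)\in\mathcal L$ reduces the duration of $j$ to $e_j=d_j-l_j$ if $i$ finishes no later than $j$ starts. Here $0<e_j<d_j$, and no precedence path joins $i$ and $j$. Each activity has at most one teacher.

Hill and Vossen show that the following equations have a solution with $u_s=0$, and that the optimal makespan is $z=u_t$:

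$$u_j=\min\Big\{\max_{(i,j)\in\mathcal A}u_i+d_j,\ \max_{(i,j)\in\mathcal A\cup\mathcal L}u_i+e_j\Big\},\qquad j\ne s. \tag{1}$$

The second term is omitted if $j$ has no teacher.

A *monotone program* for a given network is a fixed sequence of operations. Each applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to inputs $d_j$ or $e_j$, real constants, or earlier results. The program may depend arbitrarily on the network. It is *pure* if every operation is a minimum, a maximum, a sum or a multiplication by a positive constant. It *$\alpha$-approximates* the makespan if its output lies in $[z,\alpha z]$.

If $\mathcal A\cup\mathcal L$ is acyclic, evaluating (1) in topological order is a pure program of linear size. In general, pure programs attain the same bound as OptIter.

**PROPOSITION 1.** *Every **PSP-SL** network has a pure program that computes $z$ with $O(|\mathcal V|(|\mathcal V|+|\mathcal A|+|\mathcal L|))$ operations.*

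*Proof.* Start from the completion times without learning, and apply the right-hand side of (1) to all activities $|\mathcal V|$ times. The starting vector is at least $u$, so by monotonicity all iterates are at least $u$.

Order the activities other than $s$ and $t$ by $u_j$. A term attaining the minimum for such an activity involves only activities that finish strictly earlier. By induction, the $r$th activity has its correct value from round $r$ onward. One further round gives $u_t$. ■

OptIter itself branches, so it is not a monotone program. Its analysis is tight for a simpler reason. Take $r$ parallel activities with $d_1=1$, and let each $j>1$ have teacher $j-1$, $d_j=r+1$ and $e_j=1$. Each iteration finds at most one new candidate, and $r$ iterations are needed. This network is acyclic, however, so it says nothing about other recursions.

Table 1 lists the parameters used below. We fix $w$ and let $q$ grow. Implied constants may depend on $w$, and logarithms have base 2.

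**Table 1. Parameters of the construction.**

| Symbol | Explanation |
|---|---|
| $w\ge10$ | Word length |
| $q$ | Alphabet size, sufficiently large in terms of $w$ |
| $W=[q]^w$, $N=q^w$ | Set of words and its size, where $[q]=\{1,\dots,q\}$ |
| $k=7w$ | Number of positions on a ring |
| $T=q^{w-1}$ | Number of periods |
| $\Gamma=\{bq^r: b\in[q],\ 0\le r<w\}$ | Allowed steps between periods |
| $\beta=\lceil\log^2q\rceil$ | Congestion parameter |

## 4. A Project with Costly Learning Cycles

We first reduce cycle detection in a fixed graph to scheduling. We then describe cyclic and acyclic subgraphs that are hard to tell apart.

### 4.1. The Example Project

Let $B$ be the following ring of butterfly networks. Its vertices are the triples $(i,j,a)$ with *position* $i\in\mathbb Z_k$, *level* $j\in\{0,\dots,w-1\}$ and word $a\in W$. There is an arc from $(i,j,a)$ to $(i,j+1,b)$ whenever $a$ and $b$ agree outside coordinate $j+1$. Here $(i,w,b)$ stands for $(i+1,0,b)$.

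Vertices of level 0 are *stations*. The *route* from station $(i,0,a)$ to station $(i+1,0,b)$ is the path whose word at level $j$ is $b_1\cdots b_j\,a_{j+1}\cdots a_w$.

The project $\mathcal P$ has one activity for each vertex and each arc of $B$, together with $s$ and $t$.

- A vertex activity has duration 1, has no teacher, and precedes $t$.
- The activity of an arc $f=(v,v')$ succeeds $s$, precedes $v'$, and has teacher $v$.

Thus $\mathcal P$ has $n=kwN(q+1)+2=\Theta(q^{w+1})$ activities and at most $3n$ arcs. No precedence path joins a teacher and its learner.

For an arc set $F$ of $B$ and an integer $M\ge2$, *scenario* $(F,M)$ sets $e_f=1$ for all $f$. It sets $d_f=M$ for $f\in F$ and $d_f=2$ otherwise.

**LEMMA 1.** *In scenario $(F,M)$, we have $z\le2n$ if $F$ is acyclic and $z\ge M$ otherwise.*

*Proof.* If $F$ is acyclic, all activities in $F$ can learn, and every activity then takes at most two time units. If $F$ contains a cycle, the activities of that cycle cannot all wait for their teachers. One of them takes time $M$. ■

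### 4.2. Cyclic and Acyclic Scenarios

A *tour* is a vector $x\in\Omega=W^{\mathbb Z_k}$. The routes between its consecutive stations $(i,0,x_i)$ form a cycle $C(x)$. The *density* of $Z\subseteq\Omega$ is $|Z|/|\Omega|$.

A *stretch* $I=[i,i']$ is a sequence of at most $k$ consecutive positions, read modulo $k$. We write $P(x,I)$ for the subpath of $C(x)$ from the station at position $i$ to the station at position $i'$. *Window* $i$ is the stretch $[i,i+w-1]$.

Our acyclic sets come from a random partial assignment $y$ of periods to vertices. First form $\mathcal R\subseteq\mathbb Z_k\times[T]\times W$ by including each triple independently with probability $1/N$. Period $p$ is a *candidate* for a vertex in the following cases.

- The vertex is a station $(i,0,a)$ with $(i,p,a)\in\mathcal R$.
- The vertex is interior to the route from $(i,0,a)$ to $(i+1,0,b)$, for some $(i,p,a),(i+1,p',b)\in\mathcal R$ with $p'-p\in\Gamma$.

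Each vertex $v$ that has candidates picks one uniformly and independently as its *stamp* $y(v)$. Let $E(y)$ consist of the arcs between stamped vertices along which the pair (stamp, level) increases lexicographically. This set is always acyclic.

We say that $y$ *carries $x$ on $I$ with margin $\varphi$* if $P(x,I)\subseteq E(y)$ and all stamps on this path lie in $(\varphi,T-\varphi]$.

Call $\mathcal R$ *light* if every vertex has at most $6w\beta$ candidates.

**LEMMA 2.** *The set $\mathcal R$ is light with probability $1-o(1)$.*

*Proof.* A binomial variable with mean $\mu$ is at least $r$ with probability at most $2^{-r}$ whenever $r\ge6\mu$ (Mitzenmacher and Upfal 2005, Theorem 4.4). For a station, the number of candidates is binomial with mean $T/N<1$.

Consider a vertex at position $i$ and level $j\ge1$. A route through it has the first $j$ letters of $b$ prescribed. The number of triples $(i+1,p',b)\in\mathcal R$ with these letters has mean $q^{w-1-j}\ge1$. It is therefore at most $\beta q^{w-1-j}$, except with probability $2^{-\beta}$.

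Condition on such an outcome at position $i+1$. Since $|\Gamma|\le wq$, at most $w\beta q^{w-j}$ periods $p$ remain possible. There are $q^j$ possible words $a$. The number of corresponding triples $(i,p,a)$ in $\mathcal R$ is thus binomial with mean at most $w\beta$.

Each vertex therefore fails with probability at most $2^{1-\beta}$. A union bound over the $kwN$ vertices finishes the proof. ■

### 4.3. Finding Tours in an Acyclic Scenario

The set $E(y)$ contains no complete tour, but it contains long parts of many tours. We say that a property holds *reliably* if the probability that it fails while $\mathcal R$ is light is at most $\exp(-q^{1/5})$.

For a nonempty set $Z$ of tours and a set $J$ of positions, define

$$\kappa_Z(J)=N^{|J|}\max_{a\in W^J}\Pr_{x\in Z}[x_J=a],$$

where $x$ is uniform in $Z$. Any event determined by $x_J$ is at most $\kappa_Z(J)$ times as likely in $Z$ as in $\Omega$. In particular, $\kappa_Z(J')\le\kappa_Z(J)$ for $J'\subseteq J$.

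**LEMMA 3.** *Let $I$ be a stretch with at least two positions. Let $J$ be either $I$, or $I$ without one of its ends, called the root. Let $Z$ be a nonempty set of tours with distinct restrictions to $J$. Let $\mathcal T$ be a nonempty set of vectors $\tau\in[T]^I$ whose consecutive differences lie in $\Gamma$. If there is a root, assume that all members of $Z$ agree there, and likewise all members of $\mathcal T$. Suppose that, for uniform $x\in Z$ and $\tau\in\mathcal T$:*

*(a) every vertex other than the root station lies on $P(x,I)$ with probability at most $q^{-1/2}$;*

*(b) $\kappa_Z(J')\max_p\Pr[\tau_{J'}=p]\le q^{-1/2}$ for every nonempty $J'\subseteq J$.*

*Then the following holds reliably. If there is no root, or if the root station has the stamp prescribed by $\mathcal T$, there are $x\in Z$ and $\tau\in\mathcal T$ such that every vertex of $P(x,I)$ at position $i$ has stamp $\tau_i$, for all $i\in I$. In particular, $P(x,I)\subseteq E(y)$.*

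*Proof.* Call a pair $(x,\tau)$ *present* if the set $\{(i,\tau_i,x_i):i\in J\}$ is contained in $\mathcal R$. Distinct pairs give distinct sets.

We use Janson's inequality (Janson et al. 2000, Theorem 2.14). For a family of sets, let $\mu$ be the expected number contained in $\mathcal R$. Let $\Delta$ be the expected number of ordered pairs of intersecting sets, equal sets included, that are both contained in $\mathcal R$. Then no set is contained in $\mathcal R$ with probability at most $\exp(-\mu^2/(2\Delta))$.

Fix a set $U$ of at most $q^{1/4}$ vertices other than the root station. By (a), the tours whose paths avoid $U$ form a set $Z_U$ with $|Z_U|\ge|Z|/2$. Apply the inequality to $Z_U\times\mathcal T$. Grouping intersecting pairs by the positions $J'$ of their common triples, we obtain from (b)

$$\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne J'\subseteq J}\kappa_{Z_U}(J')\max_p\Pr[\tau_{J'}=p]\le2^{k+1}q^{-1/2}.$$

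There are $\exp(O(q^{1/4}\log q))$ choices of $U$. Hence, except with probability $\exp(-\Omega(q^{1/2}))$, each $U$ is avoided by some present pair. We can then greedily choose at least $q^{1/4}/(kw)$ present pairs whose paths are vertex-disjoint apart from the root station.

Condition on a light $\mathcal R$ with this property. If there is a root, we may assume that its triple belongs to $\mathcal R$, since otherwise it cannot receive the prescribed stamp. All required stamps on the chosen paths are now candidates.

The non-root vertices of each path receive these stamps with probability at least $(6w\beta)^{-kw}$, independently for different paths. All paths fail with probability at most

$$\exp\!\big(-q^{1/4}(6w\beta)^{-kw}/(kw)\big).$$

For large $q$, the two failure probabilities sum to at most $\exp(-q^{1/5})$. ■

We apply the lemma to two kinds of families.

- A set $Z$ is *diffuse* if its density is at least $q^{5-2w}$ and $\kappa_Z(J)\le q^{w-3}$ for every window $J$.
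- Let $\sigma\in[w]$, and let $I$ be a stretch with a root at one end and at least one other position. A nonempty set $Z$ is a *$\sigma$-fan* on $I$ if its members differ only at the non-root positions of $I$ and
$$\kappa_Z(J_r)\le\min\{q^{r/2},q^{\sigma-1}\}\qquad(1\le r<|I|).$$
Here $J_r$ consists of the $r$ non-root positions of $I$ nearest to the root.

A diffuse set has a member that is carried in the middle of the horizon. A fan extends a given path at a cost of at most $kq^\sigma$ periods.

**LEMMA 4.** *(i) Let $Z$ be diffuse, and let $I$ have $k$ positions. Reliably, $y$ carries some $x\in Z$ on $I$ with margin $T/4$.*

*(ii) Let $Z$ be a $\sigma$-fan on $I$, and let $kq^\sigma<p\le T-kq^\sigma$. Reliably, if the root station has stamp $p$, then some $x\in Z$ satisfies $P(x,I)\subseteq E(y)$, with all stamps on this path within $kq^\sigma$ of $p$.*

*Proof.* For a given $\sigma$, consider random steps whose $r$th member is $b_rq^{(r-1)\bmod\sigma}$, with independent uniform $b_r\in[q]$. Each step lies in $\Gamma$ and is at most $q^\sigma$. Any $\sigma$ or fewer consecutive steps use distinct powers of $q$, so their sum determines them. Therefore

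$$\Pr[\text{a given run of } r\text{ consecutive steps has a given sum}]\le q^{-\min\{r,\sigma\}}. \tag{2}$$

(i) Take $\sigma=w-2$. Start $\tau$ uniformly in $\lfloor T/2\rfloor+[q^\sigma]$ and add these steps. All entries lie in $(T/4,3T/4]$. We check the conditions of Lemma 3 with no root.

Passing through a given vertex is an event on two adjacent positions, of probability $1/N$ in $\Omega$. Its probability in $Z$ is at most $q^{-3}$, which gives (a).

If $J'$ lies in a window, the product in (b) is at most $q^{w-3}q^{-\sigma}=1/q$. Otherwise $J'$ has two positions at least $w$ apart in $I$. The random start and (2) then bound the product by $q^{2w-5}q^{-2\sigma}=1/q$.

(ii) Start with $p$ at the root. Add the steps if $I$ extends forward from the root, and subtract them otherwise.

An interior vertex of the route next to the root prescribes at least one letter of the word at $J_1$. Its probability is thus at most $q^{1/2}/q$. Every other non-root vertex has probability at most $q^{\sigma-1}/N\le1/q$. This gives (a).

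If the position of $J'$ farthest from the root is at distance $r$, then (2) bounds the product in (b) by

$$\min\{q^{r/2},q^{\sigma-1}\}\,q^{-\min\{r,\sigma\}}\le q^{-1/2}.\qquad■$$

### 4.4. Finding Diffuse Sets and Fans

The next two lemmas involve no randomness. An *$i$-cylinder* is a set of tours whose membership depends only on the words in window $i$. For cylinders on disjoint windows, the density of the intersection is the product of the densities.

**LEMMA 5.** *If $X\subseteq\Omega$ contains no diffuse set, there are $i$-cylinders $H_i$ $(i\in\mathbb Z_k)$, each of density at most $4wq^{3-w}\log q$, such that $X\setminus\bigcup_iH_i$ has density below $2q^{5-2w}$.*

*Proof.* Suppose that $X$ has density at least $2q^{5-2w}$. Call an assignment to a window *heavy* if it occurs in more than a fraction $\frac12q^{w-3}N^{-w}$ of $X$. For each window, the heavy assignments define a cylinder of density at most $2q^{3-w}$.

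Fewer than half of the members of $X$ avoid all heavy assignments, since otherwise these members would form a diffuse set. Add the heavy cylinders to the sets $H_i$ and repeat with the uncovered members. The process ends within $2w\log q$ rounds. ■

Let $\Sigma$ be a stretch of $3w$ positions, read in either direction. A *$\Sigma$-fiber* consists of all tours with prescribed words outside $\Sigma$. A fan *along $\Sigma$* is one whose non-root positions are obtained by deleting at most $2w$ initial positions from $\Sigma$. Its root is the position just before those that remain.

**LEMMA 6.** *Let $\sigma\in[w]$. Every subset $Y$ of a $\Sigma$-fiber with relative density at least $q^{1-\sigma}$ contains a $\sigma$-fan along $\Sigma$.*

*Proof.* For an assignment $a$ to the first $|a|$ positions of $\Sigma$, let $\delta(a)$ be the relative density of $Y$ among the tours of the fiber that extend $a$. Choose $a$, possibly empty, to maximize $\delta(a)q^{-|a|/2}$.

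The maximum is at least $q^{1-\sigma}$. Hence $|a|\le2(\sigma-1)<2w$ and $\delta(a)\ge q^{1-\sigma}$. Every extension $a'$ of $a$ by $r$ positions therefore satisfies

$$\delta(a')/\delta(a)\le\min\{q^{r/2},q^{\sigma-1}\}.$$

Let $Z$ consist of the members of $Y$ that extend $a$. The largest of these ratios equals $\kappa_Z(J_r)$, so $Z$ is a $\sigma$-fan. ■

## 5. Lower Bounds

### 5.1. Monotone Circuits

A *monotone circuit* on $B$ is a monotone program whose inputs are the indicator bits of an arc set. Its operations are called gates. It is *Boolean* if it uses only AND, OR and the constants 0 and 1. For a gate or input $g$, we abbreviate its values on $C(x)$ and $E(y)$ by $g(x)$ and $g(y)$.

The idea of the proof is as follows. For most tours $x$, a gate satisfies $g(y)\ge g(x)$ as soon as $y$ carries one particular stretch of $x$ with enough margin. Combining two gates lengthens the required stretch. Fans let us shorten it again in exchange for more margin. The average margin grows so slowly that a small circuit cannot exhaust the horizon.

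**THEOREM 1.** *Let $\rho=1$ for Boolean circuits and $\rho=\lceil\sqrt T\,\rceil$ for general monotone circuits. Suppose that a circuit on $B$ has at most $q^{2w-7}/\rho$ gates and output $g$. For a uniform tour $x$ and independent stamps $y$,*

$$\Pr[g(x)>g(y)]=o(1),$$

*uniformly over all such circuits.*

*Proof.* We process the gates in order and maintain a potential $\Phi:\Omega\to\mathbb Z_{\ge0}$. It starts at zero and never decreases. A tour is *live* if $\Phi(x)\le T/4$. To *discard* a tour is to add $T$ to its potential.

Along the way we *register* certain diffuse sets and fans, each with its stretch. These choices depend only on the circuit, and there are at most $1+2|\Omega|$ per gate. Call $y$ *good* if the conclusions of Lemma 4 hold for all registered objects and all applicable periods $p$. The number of these conditions is polynomial in $q$. By Lemmas 2 and 4, $y$ is good with probability $1-o(1)$.

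Put
$$K_i=[i-2w,\ i+3w-1],\qquad \eta=4kwq^{3-w}\log q.$$
For each input, constant or processed gate $g$, we maintain a threshold $\theta_g\ge g(\emptyset)$ and $i$-cylinders $H_{g,i}$ of density at most $\eta$. They have two properties.

**(I1)** Every good $y$ satisfies $g(y)\ge\theta_g$.

**(I2)** Every live $x$ with $g(x)>\theta_g$ has a designated *anchor* $i$ with $x\in H_{g,i}$. If a good $y$ carries $x$ on $K_i$ with margin $\Phi(x)$, then $g(y)\ge g(x)$.

Raising $\Phi$ preserves both properties.

For a constant, let $\theta_g$ be its value and let all cylinders be empty. For the input bit of an arc on a route from position $i$ to $i+1$, let $\theta_g=0$. Let $H_{g,i}$ consist of the tours using that arc, all with anchor $i$, and let the other cylinders be empty. The density of $H_{g,i}$ is $q^{-w-1}$, and both properties hold.

Now let $g$ be a gate with arguments $g_1$ and $g_2$. The *inherited anchors* of a live tour are its anchors at $g_1$ and $g_2$, where these exist. If $x$ has no anchor at $g_r$, then $g_r(y)\ge\theta_{g_r}\ge g_r(x)$ for good $y$. By monotonicity, every live $x$ and good $y$ satisfy

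$$y\text{ carries }x\text{ on }K_{i'}\text{ with margin }\Phi(x)\text{ for all inherited anchors }i'\ \Longrightarrow\ g(y)\ge g(x). \tag{3}$$

*Step 1: Separated anchors.* Discard each live tour that has two inherited anchors with disjoint windows. These tours have density at most $k^2\eta^2$.

The inherited anchors of any remaining live tour $x$ are less than $w$ apart. We can therefore choose a stretch $I(x)$ of $k$ positions that contains their stretches $K_{i'}$ as substretches. There are $k$ possible values of $I(x)$.

*Step 2: The threshold.* Let $\theta_g$ be the largest value $\theta$ taken by $g$ such that, for some $I$, the set

$$\{x\text{ live}: I(x)=I,\ g(x)\ge\theta\}$$

contains a diffuse set. Register one such diffuse set with $I$. Lemma 4(i) and (3) give (I1). If no such value exists, put $\theta_g=g(\emptyset)$, for which (I1) is immediate.

*Step 3: New anchors.* For each $I$, the live tours with $I(x)=I$ and $g(x)>\theta_g$ contain no diffuse set. Apply Lemma 5 to these $k$ sets, and let $H_{g,i}$ be the union of the resulting $i$-cylinders. Its density is at most $\eta$.

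Discard the uncovered members of these sets, which have density at most $2kq^{5-2w}$. Give each other member $x$ an anchor $i$ with $x\in H_{g,i}$. Discard $x$ if window $i$ is disjoint from the window of an inherited anchor. This affects density at most $2k^2\eta^2$.

Let $Y_i$ be the set of live tours with new anchor $i$. Their inherited anchors are less than $w$ from $i$. Thus (3) gives, for $x\in Y_i$ and good $y$,

$$y\text{ carries }x\text{ on }[i-3w,\ i+4w-1]\text{ with margin }\Phi(x)\ \Longrightarrow\ g(y)\ge g(x). \tag{4}$$

*Step 4: Shortening the stretch.* We first remove the last $w$ positions from (4). Let $\Sigma=[i+w,i+4w-1]$, read forward. In the non-Boolean case, begin by rounding $\Phi$ up to a multiple of $\rho$ on $Y_i$, and remove from $Y_i$ the tours that are no longer live.

Say that $x'$ *dominates* $x$ if $g(x')\ge g(x)$ and $\Phi(x')\le\Phi(x)$. For $x\in Y_i$, let $\sigma(x)$ be the least $\sigma\in[w]$ such that $x$ lies in a $\sigma$-fan $Z\subseteq Y_i$ along $\Sigma$ whose members all dominate $x$. Register one such fan. If there is none, put $\sigma(x)=\infty$.

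Now update all tours in $Y_i$ simultaneously. Discard $x$ if $\sigma(x)=\infty$, and otherwise add $kq^{\sigma(x)}$ to its potential. Write $\Phi$ and $\Phi'$ for the potentials before and after this update.

Suppose that $x$ is still live and that a good $y$ carries it on $[i-3w,i+3w-1]$ with margin $\Phi'(x)$. The root of its fan lies in this stretch, and the stamp of the root station is in the range required by Lemma 4(ii). That lemma supplies a member $x'$ of the fan whose path from the root to position $i+4w-1$ is carried with margin $\Phi(x)$.

From position $i-3w$ up to the root, $x'$ agrees with $x$. Hence $y$ carries $x'$ on the whole stretch in (4) with margin $\Phi(x)\ge\Phi(x')$. It follows that

$$g(y)\ge g(x')\ge g(x).$$

This proves (4) for the shorter stretch and the updated potential.

Repeat the procedure on the live tours of $Y_i$ with $\Sigma=[i-3w,i-1]$, read backward. The roots now lie in $[i-2w,i]$, and the same argument removes the first $w$ positions. The remaining stretch is $K_i$, which establishes (I2).

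*The cost of Step 4.* Consider one of the two shortenings and one $\Sigma$-fiber. The members of $Y_i$ in this fiber split into at most $\rho$ groups, within each of which any two tours are comparable under domination:

- In the Boolean case one group suffices, because $g(x)=1$ throughout $Y_i$.
- In the general case we group by the rounded potential. It takes at most $T/(4\rho)+1\le\rho$ values on live tours.

Fix $\sigma\in[w]$. The members of one group with $\sigma(x)>\sigma$ have relative density below $q^{1-\sigma}$ in the fiber. Otherwise Lemma 6 would give a $\sigma$-fan among them. Some member of that fan is dominated by all its members, and this member would have $\sigma(x)\le\sigma$.

Consequently, at most a fraction $\rho q^{2-\sigma}$ of the fiber has $\sigma(x)=\sigma$. For $\sigma=1$ this bound is trivial. At most a fraction $\rho q^{1-w}=\rho/T$ is discarded. Including the rounding, the average increase of the potential over the fiber is at most

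$$\rho+\sum_{\sigma=1}^w kq^\sigma\rho q^{2-\sigma}+\rho=O(\rho q^2).$$

Since $\Sigma$ is disjoint from window $i$, every fiber that meets $Y_i$ is contained in $H_{g,i}$. Summing over the anchors and both shortenings, Step 4 raises the average of $\Phi$ over $\Omega$ by $O(\rho q^2\eta)$.

*Completing the proof.* One gate raises the average potential by

$$O\big(T\eta^2+Tq^{5-2w}+\rho q^2\eta\big)=O(\rho q^{5-w}\log^2q).$$

The final average is therefore $O(q^{w-2}\log^2q)=o(T)$. By Markov's inequality, all but an $o(1)$ fraction of the tours remain live.

Let $g$ be the output. By (I2), the live tours with $g(x)>\theta_g$ have density at most $k\eta=o(1)$. Together with (I1), this gives $g(x)\le\theta_g\le g(y)$ with probability $1-o(1)$. ■

### 5.2. Consequences for Project Scheduling

**THEOREM 2.** *For every $\varepsilon>0$ and infinitely many $n$, there is an explicit **PSP-SL** network with $n$ activities and at most $3n$ arcs for which the following statements hold. The factor $\alpha\ge1$ is arbitrary and may depend on $n$.*

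*(a) Every pure program that $\alpha$-approximates the makespan for all integer durations has at least $n^{2-\varepsilon}$ operations.*

*(b) Every monotone program that $\alpha$-approximates the makespan whenever all nonzero durations lie in $\{1,2,\lfloor2\alpha n\rfloor+1\}$ has at least $n^{3/2-\varepsilon}$ operations.*

*Proof.* Take $\mathcal P$ with $w+1>9/\varepsilon$ and $q$ sufficiently large.

(a) Fix $F$ and run the program on scenario $(F,M)$. Every intermediate value is a nondecreasing function of $M$. Label it 1 if it is unbounded and 0 otherwise.

The label of $d_f$ is the indicator of $f\in F$, and all other inputs and constants have label 0. A minimum acts on labels as AND. A maximum or sum acts as OR, and positive scaling preserves the label. The output label is thus computed by a Boolean circuit with no more gates than the program has operations.

By Lemma 1, this circuit outputs 1 on every $C(x)$ and 0 on every $E(y)$. By Theorem 1, it has more than $q^{2w-7}$ gates. Since $n=\Theta(q^{w+1})$ and

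$$\frac{2w-7}{w+1}=2-\frac9{w+1}>2-\varepsilon,$$

the claim follows.

(b) Fix $M=\lfloor2\alpha n\rfloor+1$. Each $d_f$ is a nondecreasing function of the indicator of $f\in F$, and this function can be absorbed into the operations that read $d_f$. The program becomes a monotone circuit.

Its output is at least $M$ on every $C(x)$ and at most $2\alpha n<M$ on every $E(y)$. By Theorem 1, its size exceeds

$$q^{2w-7}/\lceil\sqrt T\,\rceil\ge q^{3w/2-7}\ge n^{3/2-\varepsilon}.\qquad■$$

By Proposition 1, the exponent in part (a) is optimal. Part (a) also limits attempts to eliminate cycles by remodeling the project.

**COROLLARY 1.** *Take the network of Theorem 2 and a second **PSP-SL** network whose precedence and learning arcs are jointly acyclic. Suppose that each normal or reduced duration of the second is a constant or a fixed positive multiple of some $d_j$ or $e_j$ of the first. If the two makespans are within a fixed finite factor of each other for all durations, then the second network has $\Omega(n^{2-\varepsilon})$ activities and arcs in total.*

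*Proof.* Evaluate (1) on the second network in topological order and scale the result. This is a pure program whose size is linear in that of the second network, so Theorem 2(a) applies. ■

### 5.3. Tightness for General Operations

The two exponents in Theorem 1 differ because threshold operations do help on our scenarios.

**PROPOSITION 2.** *There is a monotone circuit on $B$ with $O(n^{3/2})$ gates whose output satisfies $\Pr[g(x)>g(y)]=1-o(1)$.*

*Proof.* Give the $N$ stations at position 0 the ranks $1,\dots,N$ in random order. All are active in round 0. A station is active in the next round if the input contains a walk of $kw$ arcs to it from an active station of equal or higher rank. Output 1 if some station is active in round $r=\lceil3\sqrt N\,\rceil$, and 0 otherwise.

A round takes $O(n)$ gates. Start with the rank at each active station and 0 at the others. Pass these values once around the ring, taking $\min\{\text{value},N\cdot\text{bit}\}$ on arcs and maxima at vertices. Then apply one threshold test per station. The total size is $O(n\sqrt N)=O(n^{3/2})$.

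On $C(x)$, the station $(0,0,x_0)$ always stays active. On an acyclic input, output 1 requires $r$ stations whose ranks decrease along a fixed topological order of that input. This has probability at most

$$\binom Nr\frac1{r!}\le\Big(\frac{8N}{r^2}\Big)^r\le(8/9)^r.$$

Averaging over $y$ shows that some fixed ranking has the required property. ■

Proposition 2 concerns only our two distributions. It does not give a program of this size for **PSP-SL**.

## 6. Conclusion

Among pure programs that work for all durations, cycles raise the worst-case cost of sparse single-teacher projects from linear to essentially quadratic. In this model, the gap between the acyclic and general bounds of Hill and Vossen (2024) cannot be narrowed by a polynomial factor, even approximately. For programs with arbitrary nondecreasing binary operations, a polynomial gap remains.

Three questions are left open. First, the exponent for general monotone programs lies between $3/2$ and $2$, and Proposition 2 shows that a better lower bound needs different scenarios. Second, our networks are sparse, and we do not know whether Proposition 1 is tight for dense precedence networks. Third, our scenarios use very strong learning. If $l_j\le\lambda d_j$ for a fixed $\lambda<1$, ignoring learning already gives a $1/(1-\lambda)$-approximation in one pass. The cost of computing the exact makespan without branching in that case is unknown to us.
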